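\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\eb}{{\bf e}}
\newcommand{\fb}{{\bf f}}
\newcommand{\gb}{{\bf g}}
\newcommand{\hb}{{\bf h}}
\newcommand{\lb}{{\bf l}}
\newcommand{\pb}{{\bf p}}
\newcommand{\rb}{{\bf r}}
\newcommand{\ub}{{\bf u}}
\newcommand{\vb}{{\bf v}}
\newcommand{\wb}{{\bf w}}
\newcommand{\xb}{{\bf x}}
\newcommand{\yb}{{\bf y}}
\newcommand{\zb}{{\bf z}}
\newcommand{\zerob}{{\bf 0}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
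\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Approximated Tikhonov preconditioning with a fixed threshold\\
for frame-based image deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Donatelli, Bianchi, and Huang combined soft-thresholding with a nonstationary preconditioner built from an approximation of the blurring matrix. They proved that their iteration is regularizing when the two matrices are spectrally equivalent with constant $\rho<1/2$ and the threshold is at most a small multiple of the noise level $\delta$.

We keep the spectral equivalence and remove the restriction on the threshold. The result holds in Hilbert spaces and for every $\rho<1$, under an explicit condition on the parameters of the method, which is also necessary up to one endpoint.
A fixed positive threshold yields convergence rates as well. Under a source condition, which is automatic in finite dimension and for sparse solutions of injective problems, the error is $O(\delta)$ after $O(\log(1/\delta))$ iterations. For finitely smoothing operators and polynomially decaying summable coefficients, the iteration started at zero has $\ell_1$-error of optimal order, however fast the decay.
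Finally, the same conclusions hold for the stationary variant when its Tikhonov parameter and discrepancy constant satisfy an explicit inequality, and an example shows that this variant can fail to converge when the Tikhonov parameter is too small.
\end{abstract}

\section{Introduction}
In image deblurring one observes the convolution of an unknown image with a point spread function, corrupted by noise. After a discretization and a choice of boundary conditions, the model is
\begin{equation}\label{eq:model}
\gb^\delta=A\fb+\boldsymbol{\eta},\qquad \|\boldsymbol{\eta}\|\le\delta,
\end{equation}
where $\fb$ is the true image and $\delta$ is the noise level. The blurring matrix $A$ has many tiny singular values, so that \eqref{eq:model} has to be regularized. In the synthesis approach one writes $\fb=W^T\xb$, where $W$ is a tight frame, $W^TW=I$, and looks for sparse coefficients $\xb$. A standard solver is the modified linearized Bregman algorithm of Cai, Osher, and Shen \cite{COS}, which alternates a preconditioned gradient step with soft-thresholding at a level $\mu$.

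Tikhonov systems with the matrix $A$ are usually expensive, while those with a nearby matrix $C$, for instance the one given by periodic boundary conditions, are solved by fast transforms. Donatelli and Hanke \cite{DH} therefore use $A$ only to form the residual, and compute each correction with $C$. Their Tikhonov parameter is selected at each step as in the Levenberg--Marquardt scheme of \cite{Hanke}. Cai, Donatelli, Bianchi, and Huang \cite{CDBH} inserted this correction in the linearized Bregman iteration. Their main theorem says that the resulting method, Algorithm 4--NS in \cite{CDBH}, is regularizing if
\begin{subequations}
\begin{align}
\|(C-A)\vb\|&\le\rho\|A\vb\| &&\text{for all }\vb,\label{eq:oldA}\\
\|CW^T(\ub-\Sb_\mu(\ub))\|&\le\rho\delta &&\text{for all }\ub,\label{eq:oldB}
\end{align}
\end{subequations}
with $0<\rho<1/2$, where $\Sb_\mu$ denotes soft-thresholding. Bianchi and Buccini \cite{BB} later extended the theorem to more general regularization operators, retaining both hypotheses.

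Condition \eqref{eq:oldB} forces $\mu=O(\delta)$. The thresholding is then a perturbation of the linear method of \cite{DH}, and it has no influence on the limit. The condition is also far from the way the algorithm is used. Testing it with a multiple of the framelet coefficients of a constant image gives $\mu\le\rho\delta/N$ for an $N\times N$ image and a normalized blur. With $\rho=10^{-4}$, gray levels up to $255$, and at most $2\%$ of noise, as in the experiments of \cite{CDBH}, this means $\mu<10^{-3}$. The thresholds used there for Algorithm 4--NS are between $4$ and $40$.

A fixed convex penalty is well understood when the correction is computed with the exact operator. The closest method is that of Jin and Lu \cite{JL}, with prescribed Tikhonov parameters and a weighted discrepancy principle. In finite dimension the linearized Bregman iteration converges linearly, because of an error bound due to Lai and Yin \cite{LY}, see also \cite{SL}. Rates under variational source conditions are known for the dual gradient method \cite{Jin} and for the augmented Lagrangian method \cite{FGr}. For Tikhonov regularization with an $\ell_1$-penalty, the error is $O(\delta)$ for sparse solutions \cite{GHS,FG}, and rates for nonsparse solutions are given in \cite{BFH,FG}. These rate results rely on a functional that is minimized or, for the iterative methods, on a computable dual objective that improves at every step. When $C\neq A$ the correction need not be a descent direction for the dual problem.

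In this paper we drop \eqref{eq:oldB} and assume \eqref{eq:oldA} with any $\rho<1$. We prove the following.
\begin{enumerate}
\item[(1)] For every fixed $\mu\ge0$ the method is convergent and regularizing, also in infinite dimension, provided that its parameters satisfy the angle condition \eqref{eq:angle}. The limit minimizes $\mu\|\xb\|_1+\frac12\|\xb-\zb^0\|^2$ among the solutions, where $\zb^0$ is the initial guess (Theorem~\ref{th:main}). The parameters of \cite{CDBH} satisfy the angle condition, and the theorem of \cite{CDBH} is a special case.
\item[(2)] The angle condition is necessary, except possibly at one endpoint (Proposition~\ref{prop:sharp}). It allows every discrepancy constant $\tau>(1-\rho^2)^{-1/2}$, in place of $\tau=(1+2\rho)/(1-2\rho)$.
\item[(3)] For fixed $\mu>0$, a source condition gives the error $O(\delta)$ in $O(\log(1/\delta))$ steps (Theorem~\ref{th:sparse}). This condition always holds in the finite-dimensional setting of \cite{CDBH}. For $\zb^0=\zerob$, a variational source condition of order less than one, with leading constant close enough to one, gives the rate known for $\ell_1$-Tikhonov regularization (Theorem~\ref{th:compr}). On the standard model classes this rate is optimal (Corollary~\ref{cor:minimax}).
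\item[(4)] The same conclusions hold for the stationary variant, which was left without a convergence proof in \cite{CDBH}, under the inequality \eqref{eq:stat} on its parameters (Theorem~\ref{th:stat}). Some lower bound on its Tikhonov parameter is needed (Proposition~\ref{prop:div}).
\end{enumerate}
We measure the error by a Bregman distance, as in \cite{JL}, and our descent estimate refines that of \cite{DH,CDBH}. The main new step is a bound on the total length of the dual iterates, which replaces the missing dual objective and gives both the convergence and the rates.

Section~\ref{sec:setting} fixes the notation and recalls the algorithm. Section~\ref{sec:conv} proves the regularization property, and Section~\ref{sec:rates} the rates. The stationary preconditioner is treated in Section~\ref{sec:stat}. Section~\ref{sec:ex} gives two examples on the necessity of the hypotheses, and Section~\ref{sec:concl} lists what remains open.

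\section{The preconditioned iteration for the synthesis approach}\label{sec:setting}
Let $\I$ be a finite or countable index set, $\ell_2=\ell_2(\I)$, and let $Y$ be a real Hilbert space. Let $K,L:\ell_2\to Y$ be nonzero bounded linear operators, whose adjoints are denoted by $K^T,L^T$. In image deblurring
\[
K=AW^T,\qquad L=CW^T,\qquad LL^T=CC^T .
\]
We wish to solve $K\xb=\gb$ from data with $\|\gb^\delta-\gb\|\le\delta$. For $\mu\ge0$ we set
\[
[\Sb_\mu(\zb)]_i=\sgn(z_i)\max\{|z_i|-\mu,0\},\qquad
J_\mu(\xb)=\mu\|\xb\|_1+\tfrac12\|\xb\|^2,
\]
where the $\ell_1$-term is omitted if $\mu=0$.

\begin{algorithm}\label{alg}
Choose $\zb^0\in\ell_2$, $\tau>1$, and a continuous function $q:[0,1/\tau]\to(0,1)$. For $n=0,1,\dots$ put $\xb^n=\Sb_\mu(\zb^n)$ and $\rb^n=\gb^\delta-K\xb^n$. If $\|\rb^n\|\le\tau\delta$, stop and set $n_\delta=n$. Otherwise find $\alpha_n>0$ with
\begin{equation}\label{eq:alpha}
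\alpha_n\|(LL^T+\alpha_nI)^{-1}\rb^n\|=q_n\|\rb^n\|,\qquad q_n=q(\delta/\|\rb^n\|),
\end{equation}
and update
\begin{equation}\label{eq:step}
\wb^n=(LL^T+\alpha_nI)^{-1}\rb^n,\qquad \zb^{n+1}=\zb^n+L^T\wb^n .
\end{equation}
\end{algorithm}

We write $n_\delta=\infty$ if the iteration never stops. Algorithm 4--NS of \cite{CDBH} is the case
\begin{equation}\label{eq:oldpar}
\tau=\frac{1+2\rho}{1-2\rho},\qquad q(t)=\max\{q_*,\,2\rho+(1+\rho)t\},\qquad 0<2\rho<q_*<1 ,
\end{equation}
and the result that we improve reads as follows.

\begin{theorem}[\cite{CDBH}]\label{th:old}
Let $A$ and $C$ be square matrices satisfying \eqref{eq:oldA} with $0<\rho<1/2$, let the parameters be given by \eqref{eq:oldpar}, and let $K\zb^0\ne\gb=A\fb$. If $\mu=\mu(\delta)$ satisfies \eqref{eq:oldB}, then, as $\delta\to0$, the vectors $\xb^{n_\delta}$ converge to the solution of $K\xb=\gb$ nearest to $\zb^0$.
\end{theorem}

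\section{Approximated Tikhonov regularization with an arbitrary threshold}\label{sec:conv}
The next two assumptions are in force in this section and in Section~\ref{sec:rates}. The first concerns the problem, and the second the parameters chosen by the user.

\begin{assumption}\label{hp:1}
The equation $K\xb=\gb$ has a solution with $J_\mu(\xb)<\infty$, and there is $0\le\rho<1$ such that
\begin{equation}\label{eq:equiv}
\|(L-K)\ub\|\le\rho\|K\ub\|\qquad\text{for all }\ub\in\ell_2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{hp:2}
The parameters of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:angle}
\arcsin\rho+\arcsin t<\arcsin q(t)\qquad\text{for all }t\in[0,1/\tau].
\end{equation}
\end{assumption}

\begin{remark}
A function $q$ with \eqref{eq:angle} exists if and only if $\rho^2+\tau^{-2}<1$, and then it can be taken constant. The choice \eqref{eq:oldpar} satisfies \eqref{eq:angle}, because $\rho+t<q(t)<1$ and $\arcsin$ is superadditive on $[0,1]$. For $\rho=0.4$, formula \eqref{eq:oldpar} gives $\tau=9$, whereas \eqref{eq:angle} can be met with $\tau=1.1$.
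\end{remark}

Let $\xb^\dag$ be the unique solution of the strongly convex problem
\begin{equation}\label{eq:xdag}
\min\{J_\mu(\xb)-\ip{\zb^0}{\xb}\;:\;K\xb=\gb\}.
\end{equation}
For $\zb\in\ell_2$ write $\xb=\Sb_\mu(\zb)$ and $\eb=\xb^\dag-\xb$. The Bregman distance from $\xb$ to $\xb^\dag$ is
\begin{equation}\label{eq:D}
D(\zb)=J_\mu(\xb^\dag)-J_\mu(\xb)-\ip{\zb}{\eb}
=J_\mu(\xb^\dag)+\tfrac12\|\Sb_\mu(\zb)\|^2-\ip{\zb}{\xb^\dag},
\end{equation}
where we used $\ip{\zb-\xb}{\xb}=\mu\|\xb\|_1$. The function $D$ is convex, and its gradient $\Sb_\mu(\zb)-\xb^\dag$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:smooth}
D(\zb)-\ip{\hb}{\eb}\le D(\zb+\hb)\le D(\zb)-\ip{\hb}{\eb}+\tfrac12\|\hb\|^2 .
\end{equation}
We also have $D(\zb)=\frac12\|\eb\|^2+\sum_i\big(\mu|x_i^\dag|-(z_i-x_i)x_i^\dag\big)$. The $i$-th term of the sum lies in $[0,2\mu|x_i^\dag|]$ and vanishes if $x_ix_i^\dag>0$, so that
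\begin{equation}\label{eq:Dbounds}
\tfrac12\|\eb\|^2\le D(\zb)\le\tfrac12\|\eb\|^2+2\mu\sum_{i:\;x_ix_i^\dag\le0}|x_i^\dag| .
\end{equation}

Along the iteration we put
\[
\eb^n=\xb^\dag-\xb^n,\qquad D_n=D(\zb^n),\qquad \yb^n=\sum_{j<n}\wb^j,\qquad s_n=\max\{\|\rb^n\|,\tau\delta\}.
\]
Thus $\zb^n=\zb^0+L^T\yb^n$. Moreover $s_n=\|\rb^n\|$ for $n<n_\delta$, and $s_{n_\delta}=\tau\delta$. From $\|\rb^n-K\eb^n\|\le\delta$ and \eqref{eq:equiv} we get
\begin{equation}\label{eq:res}
\|K\eb^n\|\le2s_n,\qquad \|L\eb^n\|\le4s_n .
\end{equation}

We begin with a geometric lemma, which explains the form of \eqref{eq:angle}. The noise turns the residual by an angle of at most $\arcsin t$, and the replacement of $K$ by $L$ adds at most $\arcsin\rho$.

\begin{lemma}\label{lem:angle}
Let $\rho=\sin a$ and $t=\sin b$, with $a,b\ge0$ and $a+b<\pi/2$. Let $\ub,\rb\in Y$ be unit vectors with $\ip{\ub}{\rb}\ge\sin(a+b)$. If $\|\pb-\rb\|\le t$, then
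\[
\ip{\ub}{\pb}-\rho\|\pb\|\ge\frac{\ip{\ub}{\rb}-\sin(a+b)}{1+\rho}.
\]
\end{lemma}
\begin{proof}
For $\vb\in Y$ let $\vb'=\vb-\ip{\ub}{\vb}\ub$ and $f(\vb)=\ip{\ub}{\vb}\cos a-\|\vb'\|\sin a$. By the Cauchy--Schwarz inequality, $f$ is $1$-Lipschitz. Write $\ip{\ub}{\rb}=\sin\phi$ with $a+b\le\phi\le\pi/2$. Then $f(\rb)=\sin(\phi-a)$. Since $\cos v\le\cos(v-a)\cos a$ for $a\le v\le\pi/2$,
\[
f(\pb)\ge\sin(\phi-a)-\sin b=\int_{a+b}^{\phi}\cos(v-a)\,dv\ge\frac{\sin\phi-\sin(a+b)}{\cos a}\ge0 .
\]
The splitting $\pb=\frac{f(\pb)}{\cos a}\ub+\big(\|\pb'\|\tan a\;\ub+\pb'\big)$ now gives
\[
\ip{\ub}{\pb}=\frac{f(\pb)+\rho\|\pb'\|}{\cos a},\qquad
\|\pb\|\le\frac{f(\pb)+\|\pb'\|}{\cos a}.
\]
Therefore $\ip{\ub}{\pb}-\rho\|\pb\|\ge(1-\rho)f(\pb)/\cos a$, and the claim follows from $\cos^2a=1-\rho^2$.
\end{proof}

By Assumption~\ref{hp:2} and compactness, the constants
\[
\kappa=\min_{0\le t\le1/\tau}\frac{q(t)-\sin(\arcsin\rho+\arcsin t)}{1+\rho},\qquad
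\omega=\frac{1-\max q}{\|L\|^2}
\]
are positive. They depend neither on $\mu$ nor on $\delta$.

\begin{proposition}\label{prop:descent}
If $\|\rb^n\|>\tau\delta$, then \eqref{eq:alpha} has exactly one solution $\alpha_n>0$, and
\begin{equation}\label{eq:descent}
D_n-D_{n+1}\ge\kappa\|\wb^n\|\,\|\rb^n\|,\qquad \|\wb^n\|\ge\omega\|\rb^n\| .
\end{equation}
\end{proposition}
\begin{proof}
Put $t=\delta/\|\rb^n\|$ and $\hat q=\sin(\arcsin\rho+\arcsin t)<q_n$. We apply Lemma~\ref{lem:angle} with $\rb=\rb^n/\|\rb^n\|$ and $\pb=K\eb^n/\|\rb^n\|$. Together with \eqref{eq:equiv}, it shows that every unit vector $\ub$ with $\ip{\ub}{\rb}\ge q_n$ satisfies
\begin{equation}\label{eq:cone}
\ip{\ub}{L\eb^n}\ge\ip{\ub}{K\eb^n}-\rho\|K\eb^n\|\ge\frac{\ip{\ub}{\rb}-\hat q}{1+\rho}\,\|\rb^n\|>0 .
\end{equation}

Let $\Pi$ be the orthogonal projector onto $\ker L^T$. Then $\|\Pi\rb\|<q_n$, for otherwise $\ub=\Pi\rb/\|\Pi\rb\|$ would contradict \eqref{eq:cone}. By the spectral theorem, $\alpha\|(LL^T+\alpha I)^{-1}\rb\|$ increases continuously and strictly from $\|\Pi\rb\|$ to $1$ as $\alpha$ runs over $(0,\infty)$. This proves existence and uniqueness.

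By \eqref{eq:alpha} and \eqref{eq:step}, $\rb^n=LL^T\wb^n+\alpha_n\wb^n$ and $\alpha_n\|\wb^n\|=q_n\|\rb^n\|$. The triangle inequality gives the second estimate in \eqref{eq:descent}. Taking the inner product with $\wb^n$ we find
\[
\|L^T\wb^n\|^2=(c-q_n)\|\wb^n\|\,\|\rb^n\|,\qquad c=\frac{\ip{\wb^n}{\rb}}{\|\wb^n\|}.
\]
In particular $c\ge q_n$, and \eqref{eq:cone} applies to $\ub=\wb^n/\|\wb^n\|$. By \eqref{eq:smooth},
\[
D_n-D_{n+1}\ge\ip{\wb^n}{L\eb^n}-\tfrac12\|L^T\wb^n\|^2
\ge\Big(\frac{c-\hat q}{1+\rho}-\frac{c-q_n}{2}\Big)\|\wb^n\|\,\|\rb^n\| .
\]
As $1+\rho<2$, the bracket is at least $(q_n-\hat q)/(1+\rho)\ge\kappa$.
\end{proof}

Summing \eqref{eq:descent} over $n$ gives the following consequence.

\begin{corollary}\label{cor:stop}
We have $\kappa\omega\sum_{n<n_\delta}\|\rb^n\|^2\le D_0$. Hence $n_\delta<\infty$ if $\delta>0$. If $\delta=0$, then either the iteration stops with zero residual or $\rb^n\to\zerob$.
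\end{corollary}

We next compare the iterates with an arbitrary point of $\zb^0+{\rm range}(L^T)$, in the spirit of approximate source conditions. Define
\[
d(\yb)=D(\zb^0+L^T\yb),\qquad\yb\in Y.
\]

\begin{proposition}\label{prop:oracle}
Let $\nu=\kappa/4$. For every $\yb\in Y$ and every integer $0\le n\le n_\delta$,
\begin{equation}\label{eq:oracle}
\tfrac12\|\eb^n\|^2\le D_n\le d(\yb)+D_0^{\frac1{1+\nu}}\big(4\|\yb\|s_n\big)^{\frac{\nu}{1+\nu}} .
\end{equation}
\end{proposition}
\begin{proof}
For $\yb=\zerob$ the second inequality is $D_n\le D_0$, so let $\yb\ne\zerob$. Put $R_n=\|\yb\|+\sum_{j<n}\|\wb^j\|$ and $E_n=\max\{D_n-d(\yb),0\}$. The first inequality in \eqref{eq:smooth} gives $D_n-d(\yb)\le\ip{\yb-\yb^n}{L\eb^n}$. By \eqref{eq:res},
\begin{equation}\label{eq:ER}
E_n\le4R_ns_n .
\end{equation}
Let $n<n_\delta$. If $E_n=0$, then $E_{n+1}=0$. If $E_n>0$, then \eqref{eq:descent}, \eqref{eq:ER}, and the inequality $1-\nu v\le(1+v)^{-\nu}$, $v\ge0$, yield
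\[
D_{n+1}-d(\yb)\le E_n\Big(1-\nu\frac{\|\wb^n\|}{R_n}\Big)\le E_n\Big(\frac{R_n}{R_{n+1}}\Big)^{\nu}.
\]
Thus $E_nR_n^\nu$ is nonincreasing, and it is bounded by $D_0\|\yb\|^\nu$. Using \eqref{eq:ER} once more, we obtain $E_n^{1+\nu}\le E_nR_n^\nu(4s_n)^\nu\le D_0(4\|\yb\|s_n)^\nu$.
\end{proof}

So far we have only used that $\xb^\dag$ is a solution with $J_\mu(\xb^\dag)<\infty$. Its minimality enters through the next lemma, a standard duality fact.

\begin{lemma}\label{lem:dual}
We have $\inf_{\yb\in Y}d(\yb)=0$.
\end{lemma}
\begin{proof}
For $\epsilon>0$ let $\yb_\epsilon$ minimize $d(\yb)+\frac\epsilon2\|\yb\|^2$, and put $\xb_\epsilon=\Sb_\mu(\zb^0+L^T\yb_\epsilon)$ and $\eb_\epsilon=\xb^\dag-\xb_\epsilon$. Then $L\eb_\epsilon=\epsilon\yb_\epsilon$ and $\|\eb_\epsilon\|^2+\epsilon\|\yb_\epsilon\|^2\le2d(\zerob)$. Hence $\xb_\epsilon$ is bounded, and $(1-\rho)\|K\eb_\epsilon\|\le\|L\eb_\epsilon\|\to0$ as $\epsilon\to0$. Along some sequence $\epsilon\to0$, the vectors $\xb_\epsilon$ therefore converge weakly to a solution $\bar\xb$ of $K\xb=\gb$. Let $\Phi$ be the objective function in \eqref{eq:xdag}. By \eqref{eq:D},
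\[
0\le d(\yb_\epsilon)=\Phi(\xb^\dag)-\Phi(\xb_\epsilon)-\epsilon\|\yb_\epsilon\|^2 .
\]
Since $\Phi$ is weakly lower semicontinuous, $\liminf\Phi(\xb_\epsilon)\ge\Phi(\bar\xb)\ge\Phi(\xb^\dag)$ along this sequence. Hence $d(\yb_\epsilon)\to0$.
\end{proof}

We can now prove that the method is convergent and regularizing.

\begin{theorem}\label{th:main}
Let $\mu\ge0$ and $\zb^0\in\ell_2$ be arbitrary, and let Assumptions~\ref{hp:1} and~\ref{hp:2} hold. Then Algorithm~\ref{alg} is well defined, it stops after finitely many steps whenever $\delta>0$, and the following statements hold in the norm of $\ell_2$.
\begin{enumerate}
\item[(i)] For $\delta=0$ the iterates $\xb^n$ either stop at $\xb^\dag$ or converge to $\xb^\dag$.
\item[(ii)] If $0<\delta_m\to0$ and $\|\gb^{\delta_m}-\gb\|\le\delta_m$, then the vectors returned by the algorithm converge to $\xb^\dag$.
\item[(iii)] Statement (ii) remains true if the $m$-th run uses a threshold $\mu_m\ge0$ with $\mu_m\to\mu$, at any speed, provided that $\xb^\dag\in\ell_1$. This proviso is automatic if $\mu>0$ or if $\I$ is finite.
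\end{enumerate}
\end{theorem}
\begin{proof}
The first assertions are Proposition~\ref{prop:descent} and Corollary~\ref{cor:stop}. Fix $\yb\in Y$. In case (i), $s_n$ vanishes at the last step or tends to zero. In case (ii), its value at the stopping index is $\tau\delta_m\to0$. In both cases \eqref{eq:oracle} bounds the upper limit of the squared error by $2d(\yb)$, and Lemma~\ref{lem:dual} concludes the proof.

For (iii), observe that $J_{\mu_m}(\xb^\dag)<\infty$. Hence Propositions~\ref{prop:descent} and~\ref{prop:oracle} apply to the $m$-th run with the same reference solution $\xb^\dag$ and the same $\nu$, when $D$ is formed with the threshold $\mu_m$. By \eqref{eq:D} and dominated convergence, $D(\zb)$ depends continuously on the threshold for each fixed $\zb$. So the right-hand side of \eqref{eq:oracle} again tends to $d(\yb)$.
\end{proof}

Theorem~\ref{th:old} is contained in (iii) with $\mu=0$. Indeed, \eqref{eq:oldB} implies $\mu_m\to0$, and for $\mu=0$ problem \eqref{eq:xdag} defines the solution nearest to $\zb^0$.

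\section{Convergence rates for a fixed threshold}\label{sec:rates}
For $\mu=0$ the algorithm commutes with orthogonal changes of the coefficient basis, so it cannot profit from sparsity. In this section $\mu>0$ is fixed. Both rate theorems follow from the next bound on the length of the dual path. The idea of integrating a descent inequality to bound a length comes from the {\L}ojasiewicz technique, see \cite{ABS}. Here the lower bound for the residual is allowed to deteriorate with the length already covered.

\begin{lemma}\label{lem:length}
Let $R_0\ge0$ and $R_n=R_0+\sum_{j<n}\|\wb^j\|$. Let $\psi_1,\psi_2$ be nonnegative, nonincreasing, and integrable on $(0,D_0]$. Suppose that $\bar n\le n_\delta$ is an integer and that
\begin{equation}\label{eq:psi}
\frac1{\|\rb^n\|}\le\psi_1(D_n)R_n+\psi_2(D_n),\qquad 0\le n<\bar n .
\end{equation}
Then, with $G(v)=\exp\big(\kappa^{-1}\int_0^v\psi_1\big)$,
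\[
R_{\bar n}\le R_0\,G(D_0)+\frac1\kappa\int_0^{D_0}G(v)\psi_2(v)\,dv .
\]
\end{lemma}
\begin{proof}
For $n<\bar n$ we have $D_n>D_{n+1}\ge0$. By \eqref{eq:descent}, \eqref{eq:psi}, and the monotonicity of $\psi_1,\psi_2$,
\[
R_{n+1}\le R_n\Big(1+\frac1\kappa\int_{D_{n+1}}^{D_n}\psi_1\Big)+\frac1\kappa\int_{D_{n+1}}^{D_n}\psi_2
\le R_n\frac{G(D_n)}{G(D_{n+1})}+\frac1\kappa\int_{D_{n+1}}^{D_n}\psi_2 .
\]
Since $G$ is nondecreasing, $R_{n+1}G(D_{n+1})\le R_nG(D_n)+\kappa^{-1}\int_{D_{n+1}}^{D_n}G\psi_2$. We sum over $n$ and use $G\ge1$.
\end{proof}

\subsection{Sparse solutions}
We consider the source condition
\begin{equation}\label{eq:source}
\xb^\dag=\Sb_\mu(\zb^\dag),\qquad\zb^\dag=\zb^0+L^T\yb^\dag\quad\text{for some }\yb^\dag\in Y .
\end{equation}

\begin{remark}\label{rem:auto}
Condition \eqref{eq:source} always holds if $\I$ is finite. It is then the optimality condition for \eqref{eq:xdag}, since $\ker K=\ker L$ by \eqref{eq:equiv}.

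It also holds if $K$ is injective and $\xb^\dag$ has finite support $F$, by a density argument as in \cite{FG}. In this case the range of $L^T$ is dense in $\ell_2$. Its restriction to $F$ is thus all of $\R^F$, and the restriction map has a bounded linear right inverse. We can therefore approximate $\xb^\dag+\mu\sgn(\xb^\dag)$ arbitrarily well by vectors $\zb^0+L^T\yb$ that agree with it on $F$. Any such vector at distance less than $\mu$ serves as $\zb^\dag$.
\end{remark}

As $\zb^\dag\in\ell_2$, the set $\mathcal T=\{i:|z_i^\dag|\ge\mu\}$ is finite, and
\[
\theta=\min\Big\{\mu,\ \inf\big\{\big||z_i^\dag|-\mu\big|\;:\;|z_i^\dag|\ne\mu\big\}\Big\}>0 .
\]
For $\Lambda\subset\I$ let $L_\Lambda$ be the restriction of $L$ to the vectors supported in $\Lambda$. Let $\sigma>0$ be the smallest among $\|L\|$ and the nonzero singular values of all $L_\Lambda$ with $\Lambda\subset\mathcal T$, and put
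\[
\gamma=\frac{\sigma\,\theta^{3/2}}{\|L\|\sqrt{10\mu}} .
\]
The following estimate is a counterpart of the error bounds in \cite{LY,SL}. It involves only the columns in $\mathcal T$, at the price of a factor that grows linearly with the dual variable.

\begin{lemma}\label{lem:eb}
Assume \eqref{eq:source}. Let $\zb=\zb^0+L^T\yb$, $\eb=\xb^\dag-\Sb_\mu(\zb)$, and $R\ge\|\yb-\yb^\dag\|+\theta/(2\|L\|)$. Then
\[
\max\big\{D(\zb),\,\gamma\sqrt{D(\zb)}\big\}\le R\,\|L\eb\| .
\]
\end{lemma}
\begin{proof}
Put $\xb=\Sb_\mu(\zb)$ and $\Delta=\ip{\zb^\dag-\zb}{\eb}\le\|\yb-\yb^\dag\|\,\|L\eb\|$. Since $D(\zb^\dag)=0$, \eqref{eq:smooth} gives $D(\zb)\le\Delta$, which is the first bound.

Let $\Lambda=\{i\in\mathcal T:x_iz_i^\dag>0\}$. If $i\notin\Lambda$ and $e_i\ne0$, then $|z_i^\dag-z_i|\ge\theta$, as we check in three cases.
\begin{itemize}
\item If $|z_i^\dag|<\mu$, then $x_i\ne0$, so $|z_i|>\mu\ge|z_i^\dag|+\theta$.
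\item If $|z_i^\dag|=\mu$, then $x_iz_i^\dag<0$, so $|z_i^\dag-z_i|>2\mu$.
\item If $|z_i^\dag|>\mu$, then $x_ix_i^\dag\le0$, so $|z_i^\dag-z_i|\ge|e_i|\ge|x_i^\dag|\ge\theta$.
\end{itemize}
All the products $(z_i^\dag-z_i)e_i$ are nonnegative, because soft-thresholding is monotone. It follows that $\|\eb_{\Lambda^c}\|\le\|\eb_{\Lambda^c}\|_1\le\Delta/\theta$.

For $i\in\Lambda$ we have $e_i=z_i^\dag-z_i$. Thus $\eb_\Lambda=L_\Lambda^T(\yb^\dag-\yb)$ is orthogonal to $\ker L_\Lambda$, and
$\sigma\|\eb_\Lambda\|\le\|L_\Lambda\eb_\Lambda\|\le\|L\eb\|+\|L\|\,\|\eb_{\Lambda^c}\|$. Since $\sigma\le\|L\|$,
\[
\|\eb\|\le\frac{\|L\eb\|}{\sigma}+\frac{2\|L\|}{\sigma\theta}\,\Delta\le\frac{2\|L\|}{\sigma\theta}\,R\,\|L\eb\| .
\]
Finally, if $x_ix_i^\dag\le0$ and $x_i^\dag\ne0$, then $|e_i|\ge|x_i^\dag|\ge\theta$ and so $|x_i^\dag|\le e_i^2/\theta$. By \eqref{eq:Dbounds}, $D(\zb)\le\frac{5\mu}{2\theta}\|\eb\|^2$, and the second bound follows.
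\end{proof}

\begin{theorem}\label{th:sparse}
Let $\mu>0$, let Assumptions~\ref{hp:1} and~\ref{hp:2} and condition \eqref{eq:source} hold, and set
\[
R_*=\Big(\|\yb^\dag\|+\frac{\theta}{2\|L\|}\Big)\exp\Big(\frac8\kappa\Big)\max\Big\{1,\frac{D_0}{\gamma^2}\Big\}^{4/\kappa},
\qquad\lambda=\frac{\kappa\omega\gamma^2}{16R_*^2}.
\]
Then $\|\xb^n-\xb^\dag\|^2\le2D_0\exp(-\lambda n)$ for all $\delta\ge0$ and all integers $n\le n_\delta$. For $\delta>0$,
\[
\|\xb^{n_\delta}-\xb^\dag\|\le\frac{6\tau R_*}{\gamma}\,\delta,\qquad
n_\delta\le1+\frac1\lambda\log\max\Big\{1,\frac{D_0}{\kappa\omega\tau^2\delta^2}\Big\}.
\]
\end{theorem}
\begin{proof}
Take $R_0=\|\yb^\dag\|+\theta/(2\|L\|)$ in Lemma~\ref{lem:length}. Lemma~\ref{lem:eb} and \eqref{eq:res} give
\[
\max\{D_n,\gamma\sqrt{D_n}\}\le4R_ns_n,\qquad n\le n_\delta .
\]
Hence \eqref{eq:psi} holds with $\psi_1(v)=4/\max\{v,\gamma\sqrt v\}$ and $\psi_2=0$. Since
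\[
\int_0^{D_0}\psi_1\le8+4\log\max\{1,D_0/\gamma^2\},
\]
Lemma~\ref{lem:length} yields $R_n\le R_*$, and so $\gamma\sqrt{D_n}\le4R_*s_n$ for all $n\le n_\delta$.

At $n=n_\delta$ this is the error estimate, by \eqref{eq:Dbounds} and $4\sqrt2<6$. For $n<n_\delta$ it gives, with \eqref{eq:descent}, $D_n-D_{n+1}\ge\kappa\omega\|\rb^n\|^2\ge\lambda D_n$. Therefore $D_n\le D_0\exp(-\lambda n)$. If $n_\delta\ge1$, then $\kappa\omega\tau^2\delta^2\le D_{n_\delta-1}$, which bounds $n_\delta$.
\end{proof}

The theorem requires no injectivity, so it applies to redundant frames. The size and the conditioning of the problem enter only through the quantities in the displayed formulas.

\begin{remark}\label{rem:restricted}
In Theorem~\ref{th:sparse} the spectral equivalence is needed only on sparse vectors. More precisely, let $\xb^\dag$ be any solution of $K\xb=\gb$ of the form \eqref{eq:source}, and put $Z=\|\zb^0\|+\|L\|R_*$. It suffices that \eqref{eq:equiv} hold for the vectors with at most $2Z^2/\mu^2$ nonzero entries.

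Indeed, \eqref{eq:res} and Proposition~\ref{prop:descent} use \eqref{eq:equiv} only for $\ub=\eb^n$. If they hold at all steps before the $n$-th, the proof above gives $R_n\le R_*$. Then $\zb^n$ and $\zb^\dag$ have norm at most $Z$, so each of $\xb^n$ and $\xb^\dag$ has at most $Z^2/\mu^2$ nonzero entries. Thus \eqref{eq:equiv} holds for $\eb^n$, and the induction continues.
\end{remark}

\subsection{Compressible solutions}
If $\xb^\dag$ has infinitely many nonzero entries, then \eqref{eq:source} fails. The usual substitute in $\ell_1$-regularization is the variational source condition
\begin{equation}\label{eq:vsc}
(1-\varepsilon)\|\xb-\xb^\dag\|_1\le\|\xb\|_1-\|\xb^\dag\|_1+\varphi\big(\|K(\xb-\xb^\dag)\|\big)\qquad\text{for all }\xb\in\ell_1 ,
\end{equation}
see \cite{BFH} for $\varepsilon=0$ and \cite{FG} for $0<\varepsilon<1$. For a concave index function $\varphi$, these papers show that it implies the $\ell_1$-error $O(\varphi(\delta))$ for Tikhonov regularization with an $\ell_1$-penalty.

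\begin{theorem}\label{th:compr}
Let $\mu>0$ and $\zb^0=\zerob$, and let Assumptions~\ref{hp:1} and~\ref{hp:2} hold. Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi(t)/t^p$ positive and nonincreasing on $(0,\infty)$ for some $0<p<1$. Suppose that \eqref{eq:vsc} holds with
\[
0\le\varepsilon\le\min\Big\{\frac{\mu}{2M},\frac{\kappa(1-p)}{32}\Big\},\qquad M=\mu+\tfrac12\|\xb^\dag\|_\infty .
\]
Then, for every $\delta>0$,
\[
\|\xb^{n_\delta}-\xb^\dag\|_1\le\frac{\tau}{\mu}\Big(\frac{24\,\Gamma B}{\kappa(1-p)}+4M\Big)\varphi(\delta),
\]
where $D_0=J_\mu(\xb^\dag)$, $B=8\mu+8M\sqrt{D_0}/\mu$, and $\Gamma=\exp\big(1+32\sqrt{D_0}/(\kappa\mu)\big)$.
\end{theorem}
\begin{proof}
Let $R_n=\sum_{j<n}\|\wb^j\|$. We first bound the error and the Bregman distance in terms of $R_n$, and then we bound $R_n$.

Fix $n\le n_\delta$ and omit the superscript $n$. The vector $\xb$ has finite support. Put
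\[
V_i=|e_i|-|x_i|+|x_i^\dag|\ge0,\qquad V=\sum_iV_i .
\]
If $x_ix_i^\dag\le0$, then $V_i=2|x_i^\dag|$. If $x_ie_i>0$, then $|x_i^\dag|=|x_i|+|e_i|$, so that $V_i=2|e_i|$ and $|x_i|\le\|\xb^\dag\|_\infty$. By \eqref{eq:Dbounds}, these two facts give
\begin{equation}\label{eq:V}
D_n\le\tfrac12\|\eb\|^2+\mu V,\qquad \ip{\xb}{\eb}\le\tfrac12\|\xb^\dag\|_\infty V .
\end{equation}
Since $\zb-\xb$ is a subgradient of $\mu\|\cdot\|_1$ at $\xb$, and $\zb=L^T\yb$,
\[
\mu(\|\eb\|_1-V)=\mu(\|\xb\|_1-\|\xb^\dag\|_1)\le\ip{\xb}{\eb}-\ip{\yb}{L\eb}.
\]
Hence $\mu\|\eb\|_1\le4R_ns_n+MV$. On the other hand, \eqref{eq:vsc} and \eqref{eq:res} give $V\le\varepsilon\|\eb\|_1+2\varphi(s_n)$. As $\varepsilon M\le\mu/2$, we obtain
\begin{equation}\label{eq:l1}
\mu\|\eb^n\|_1\le8R_ns_n+4M\varphi(s_n).
\end{equation}
Moreover $\frac12\|\eb\|^2\le\sqrt{D_n}\,\|\eb\|_1$ by \eqref{eq:Dbounds}. Inserting these estimates in \eqref{eq:V},
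\begin{equation}\label{eq:DR}
D_n\le\Big(\frac{\sqrt{D_n}}\mu+\varepsilon\Big)\mu\|\eb\|_1+2\mu\varphi(s_n)
\le8\Big(\frac{\sqrt{D_n}}\mu+\varepsilon\Big)R_ns_n+\frac B2\varphi(s_n).
\end{equation}

Put $v_0=B\varphi(\delta)$ and
\[
\psi_1(v)=\frac{16}{\mu\sqrt v}+\frac{16\varepsilon}{\max\{v,v_0\}},\qquad
\psi_2(v)=\frac1\delta\max\Big\{1,\frac v{v_0}\Big\}^{-1/p}.
\]
Let $n<n_\delta$, so that $s_n=\|\rb^n\|>\delta$. If $D_n\le B\varphi(s_n)$, then $D_n\le v_0(s_n/\delta)^p$, and hence $1/s_n\le\psi_2(D_n)$. If $D_n>B\varphi(s_n)$, then $D_n>v_0$, the last term in \eqref{eq:DR} is smaller than $D_n/2$, and hence $1/s_n\le\psi_1(D_n)R_n$. In both cases \eqref{eq:psi} holds.

Set $\beta=16\varepsilon/\kappa\le(1-p)/2$. For $v\le D_0$, the function $G$ of Lemma~\ref{lem:length} satisfies $G(v)\le\Gamma\max\{1,v/v_0\}^\beta$. Since $1/p-\beta-1\ge(1-p)/2$, that lemma gives
\[
R_{n_\delta}\le\frac{\Gamma}{\kappa\delta}\int_0^\infty\max\Big\{1,\frac v{v_0}\Big\}^{\beta-1/p}dv
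\le\frac{3\,\Gamma B}{\kappa(1-p)}\,\frac{\varphi(\delta)}\delta .
\]
We conclude by \eqref{eq:l1}, with $s_{n_\delta}=\tau\delta$ and $\varphi(\tau\delta)\le\tau\varphi(\delta)$.
\end{proof}

The algorithm does not use $\varphi$ or $p$. In particular, for finitely smoothing operators one fixed threshold is of optimal order for all polynomial decay rates at once.

\begin{corollary}\label{cor:minimax}
Let $\I=\N$, $\mu>0$, $\zb^0=\zerob$, and let \eqref{eq:equiv} and \eqref{eq:angle} hold. Suppose that, for some $b\ge0$ and $c_1,c_2>0$,
\[
c_1^2\sum_ii^{-2b}u_i^2\le\|K\ub\|^2\le c_2^2\sum_ii^{-2b}u_i^2\qquad\text{for all }\ub\in\ell_2 .
\]
For $a>1$ let $\mathcal B_a=\{\xb:|x_i|\le i^{-a}\text{ for all }i\}$ and $p=(a-1)/(a+b-\frac12)$. Then $\|\xb^{n_\delta}-\xb^\dag\|_1=O(\delta^p)$, uniformly in $\xb^\dag\in\mathcal B_a$ and in the noise. No reconstruction method has worst-case $\ell_1$-error $o(\delta^p)$ on $\mathcal B_a$.
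\end{corollary}
\begin{proof}
We verify \eqref{eq:vsc} as in \cite{BFH}. Let $\xb\in\ell_1$, $\eb=\xb^\dag-\xb\ne\zerob$, and $t=\|K\eb\|$. In the notation of the previous proof, $V_i\le2\min\{|e_i|,|x_i^\dag|\}$. For every integer $j\ge0$, the Cauchy--Schwarz inequality gives
\[
V\le2\sum_{i\le j}|e_i|+2\sum_{i>j}i^{-a}\le\frac{2}{c_1}j^{b+1/2}\,t+\frac{2a}{a-1}(j+1)^{1-a}.
\]
With $j=\lfloor t^{-1/(a+b-1/2)}\rfloor$ we obtain \eqref{eq:vsc} for $\varepsilon=0$ and $\varphi(t)=\big(\frac2{c_1}+\frac{2a}{a-1}\big)t^p$. Theorem~\ref{th:compr} applies, and its constant is bounded on $\mathcal B_a$.

For the lower bound let $j=\lceil(c_2/\delta)^{1/(a+b-1/2)}\rceil$, and define $x_i=i^{-a}$ for $j<i\le2j$ and $x_i=0$ otherwise. Then $\|K\xb\|\le c_2j^{1/2-a-b}\le\delta$, so the data $\gb^\delta=\zerob$ are compatible with both $\xb$ and $-\xb$. For one of the two, any method has error at least $\|\xb\|_1\ge2^{-a}j^{1-a}$, which is of order $\delta^p$.
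\end{proof}

\section{On the stationary preconditioner}\label{sec:stat}
Algorithm 4 of \cite{CDBH} is the iteration \eqref{eq:step} with a fixed $\alpha_n=\alpha>0$ in place of \eqref{eq:alpha}. We stop it by the same discrepancy principle. Our proofs use the choice of $\alpha_n$ only through \eqref{eq:descent}, so it is enough to establish these two inequalities.

\begin{theorem}\label{th:stat}
Let Assumption~\ref{hp:1} hold, put $k=\alpha/(\alpha+\|L\|^2)$, and replace Assumption~\ref{hp:2} by
\begin{equation}\label{eq:stat}
\kappa:=\frac{\sqrt{k(2+k)}}{1+k}-\rho-\frac{1+\rho}{\tau}>0 .
\end{equation}
Then Theorems~\ref{th:main}, \ref{th:sparse}, and~\ref{th:compr} and Corollary~\ref{cor:minimax}, with their remaining hypotheses, hold for the stationary iteration, with this $\kappa$ and with $\omega=1/(\alpha+\|L\|^2)$.
\end{theorem}
\begin{proof}
Let $n<n_\delta$ and omit the superscript $n$. Clearly $\|\wb\|\ge\omega\|\rb\|$. The operator $Q=\alpha(LL^T+\alpha I)^{-1}$ has its spectrum in $[k,1]$. As in the usual proof of the Kantorovich inequality, we use $(Q-kI)(I-Q)\ge0$. For $\vb=Q\rb=\alpha\wb$ it gives $(1+k)\ip{\vb}{\rb}\ge\|\vb\|^2+k\|\rb\|^2$. Since $\|L^T\wb\|^2=\ip{\wb}{\rb}-\alpha\|\wb\|^2$,
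\[
\ip{\wb}{\rb}-\tfrac12\|L^T\wb\|^2=\frac{\ip{\vb}{\rb}+\|\vb\|^2}{2\alpha}
\ge\frac{(2+k)\|\vb\|^2+k\|\rb\|^2}{2\alpha(1+k)}
\ge\frac{\sqrt{k(2+k)}}{1+k}\|\wb\|\,\|\rb\| .
\]
Furthermore $\|\rb-L\eb\|\le\delta+\rho(\|\rb\|+\delta)\le\big(\rho+\frac{1+\rho}\tau\big)\|\rb\|$. Together with \eqref{eq:smooth}, this proves \eqref{eq:descent}.
\end{proof}

Condition \eqref{eq:stat} holds for all large $\tau$ exactly when $k>(1-\rho^2)^{-1/2}-1$. For small $\rho$, this asks that $\alpha$ exceed about $\rho^2\|L\|^2/2$.

\section{Examples}\label{sec:ex}
\subsection{Example 1: necessity of the angle condition}
If \eqref{eq:angle} is violated, the algorithm can break down at arbitrarily small noise levels.

\begin{proposition}\label{prop:sharp}
Let $\mu\ge0$ and $0\le\rho<1$, and suppose that the inequality in \eqref{eq:angle} fails at some $t\in[0,1/\tau)$. Then there are $K,L\in\R^{2\times1}$ and $\gb$ satisfying Assumption~\ref{hp:1}, an initial guess, and data with noise levels $0\le\delta_m\to0$, such that every run of Algorithm~\ref{alg} reaches, before stopping, a step where \eqref{eq:alpha} has no solution. In particular this happens for every function $q$ if $\rho^2+\tau^{-2}>1$.
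\end{proposition}
\begin{proof}
If the inequality fails at $0$, we take $t=0$. Put $b=\arcsin t$ and $a=\min\{\arcsin\rho,\pi/2-b\}$, so that $q(t)\le\sin(a+b)$. Let
\[
K=(\cos a,\ \sin a)^T,\qquad L=(\cos a,\ 0)^T,\qquad\gb=K,\qquad z^0=\mu .
\]
Then \eqref{eq:equiv} holds, $x^\dag=1$, and $x^0=0$. If $t=0$, we use exact data. The left-hand side of \eqref{eq:alpha} for $n=0$ is then larger than $\sin a\ge q(0)$ for every $\alpha_0>0$.

Now let $t>0$, so that $q(0)>\rho$, and take $\gb^\delta=\gb+\delta(-\sin a,\ \cos a)^T$. In terms of $\xi=(1-x^n)/\delta$,
\[
\rb^n=\delta\,(\xi\cos a-\sin a,\ \ \xi\sin a+\cos a)^T,\qquad\|\rb^n\|=\delta\sqrt{1+\xi^2}.
\]
We consider $\xi\ge\cot b\ge\tan a$. There $\delta/\|\rb^n\|\le t<1/\tau$, so the algorithm does not stop. With $\vartheta=\alpha_n/(\alpha_n+\cos^2a)\in(0,1)$, equation \eqref{eq:alpha} becomes
\[
\vartheta^2(\xi\cos a-\sin a)^2=h(\xi):=q\big((1+\xi^2)^{-1/2}\big)^2(1+\xi^2)-(\xi\sin a+\cos a)^2 .
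\]
Since $q<1$, we have $h(\xi)<(\xi\cos a-\sin a)^2$. Hence \eqref{eq:alpha} is solvable if and only if $h(\xi)>0$. Now $h(\cot b)=(q(t)^2-\sin^2(a+b))/t^2\le0$, and $h(\xi)\to\infty$ because $q(0)>\sin a$. Let $\xi_0\ge\cot b$ be the largest zero of $h$.

For $\xi>\xi_0$ the step adds $\delta(1-\vartheta)(\xi-\tan a)>0$ to $z^n$. Thus the relation $x^n=z^n-\mu$ persists, and $\xi$ is replaced by
\[
F(\xi)=\tan a+\sqrt{h(\xi)}/\cos a .
\]
On $[\xi_0,\infty)$ the function $F$ is continuous and unbounded, and $F(\xi)<\xi$. By the intermediate value theorem there are $\xi_0<\xi_1<\cdots$ with $F(\xi_{m+1})=\xi_m$. They tend to infinity, as $F$ has no fixed point. For $\delta_m=1/\xi_m$ the iteration starts at $\xi_m$ and after $m$ steps reaches $\xi_0$, where \eqref{eq:alpha} has no solution.
\end{proof}

Appending a zero column to $K$ and $L$ gives the same example with square matrices and $W=I$.

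\subsection{Example 2: failure of the stationary iteration}
For small $\rho$, the next example works whenever $\alpha$ is below about $\rho^2\|L\|^2/4$. So the lower bound on $\alpha$ in Section~\ref{sec:stat} is asymptotically sharp up to a factor of two.

\begin{proposition}\label{prop:div}
Let $\mu,\alpha>0$, $k=\alpha/(1+\alpha)$, and $2\sqrt k/(1+k)<\rho<1$. There are invertible $A,C\in\R^{2\times2}$ satisfying \eqref{eq:oldA} with $\|C\|=1$, a matrix $W\in\R^{4\times2}$ with $W^TW=I$, exact data, and an initial guess, for which the stationary iterates $\xb^n$ do not converge.
\end{proposition}
\begin{proof}
Choose $a\in(0,\pi/2)$ with $2\sqrt k/(1+k)<\sin a<\rho$, and let $U$ be the rotation by the angle $a$. For $\lb=(1,-\sqrt k)^T$ we have
\[
\lb^T\diag(k,1)\,U\lb=2k\cos a-\sqrt k(1-k)\sin a<0 .
\]
Let $C=\diag(1,\epsilon)$ and $P=(CC^T+\alpha I)^{-1}$. Since $\alpha P\to\diag(k,1)$ as $\epsilon\to0$, we can fix $\epsilon\in(0,1)$ and linearly independent vectors $\lb_1,\lb_2$ with $\lb_j^TPU\lb_j<0$. We scale them so that $H=\lb_1\lb_1^T+\lb_2\lb_2^T\le CC^T$, and define
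\[
L=\big[\,\lb_1,\ \lb_2,\ (CC^T-H)^{1/2}\,\big],\qquad W^T=C^{-1}L,\qquad A=\zeta UC .
\]
Then $W^TW=I$ and $K=\zeta UL$. For $\zeta=1/\cos a$ we have $\|(C-A)\vb\|=\sin a\,\|A\vb\|$, so \eqref{eq:oldA} holds for all $\zeta$ near this value. Among these we choose $\zeta>0$ such that all the matrices $I-\zeta PUL_\Lambda L_\Lambda^T$, $\Lambda\subset\{1,2,3,4\}$, are invertible. This excludes only finitely many values.

Let $\zb^\dag=(2\mu,2\mu,0,0)^T$, $\xb^\dag=\Sb_\mu(\zb^\dag)$, and $\gb=K\xb^\dag$. On the plane $\zb=\zb^\dag+L^T\vb$, $\vb\in\R^2$, the iteration is
\[
\vb\mapsto\vb+\zeta PUL\big(\xb^\dag-\Sb_\mu(\zb^\dag+L^T\vb)\big).
\]
This map has finitely many affine pieces, all invertible, so every point has finitely many preimages. Near the origin it equals $I-\zeta PUH$. The matrix $PUH$ has negative trace and positive determinant, so both eigenvalues of $I-\zeta PUH$ have modulus larger than one. An orbit can therefore converge to the origin only by hitting it, and this happens for at most countably many starting points. We start from any other point.

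Suppose that $\xb^n\to\bar\xb$, where a terminated sequence is continued as a constant. Then $\zb^n$ is bounded and its increments tend to $L^TP(\gb-K\bar\xb)$, which must vanish. As $L^TP$ is injective, $K\bar\xb=\gb$, and so $L(\bar\xb-\xb^\dag)=\zerob$. For a cluster point $\bar\zb$ of $\zb^n$ we have $\Sb_\mu(\bar\zb)=\bar\xb$ and $\bar\zb-\zb^\dag\in{\rm range}(L^T)$. Hence
\[
\|\bar\xb-\xb^\dag\|^2\le\ip{\bar\zb-\zb^\dag}{\bar\xb-\xb^\dag}=0 .
\]
The first two entries of $\zb^n$ thus tend to $2\mu$, that is, $\lb_j^T\vb^n\to0$ for $j=1,2$. So $\vb^n\to\zerob$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under spectral equivalence and the angle condition \eqref{eq:angle}, the iteration of \cite{CDBH} is a regularization method for every threshold. A fixed positive threshold determines the limit through \eqref{eq:xdag} and, under the source conditions of Section~\ref{sec:rates}, gives the rates of $\ell_1$-Tikhonov regularization, although the adjoint of the blurring matrix is never applied.

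The spectral equivalence \eqref{eq:equiv} remains a strong hypothesis, and we have not verified it for particular boundary conditions. Its restricted form in Remark~\ref{rem:restricted} may be easier to check. The constants in Section~\ref{sec:rates} are not optimized, and they grow quickly as $\kappa\to0$. It also remains to close the gap between Theorem~\ref{th:stat} and Proposition~\ref{prop:div}.

\begin{thebibliography}{99}
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods}, Math. Program. 137 (2013), 91--129.
\bibitem{BB} D. Bianchi and A. Buccini, \emph{Generalized structure preserving preconditioners for frame-based image deblurring}, Mathematics 8 (2020), 468; arXiv:2002.01429.
\bibitem{BFH} M. Burger, J. Flemming, and B. Hofmann, \emph{Convergence rates in $\ell^1$-regularization if the sparsity assumption fails}, Inverse Problems 29 (2013), 025013.
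\bibitem{COS} J.-F. Cai, S. Osher, and Z. Shen, \emph{Linearized Bregman iterations for frame-based image deblurring}, SIAM J. Imaging Sci. 2 (2009), 226--252.
\bibitem{CDBH} Y. Cai, M. Donatelli, D. Bianchi, and T.-Z. Huang, \emph{Regularization preconditioners for frame-based image deblurring with reduced boundary artifacts}, SIAM J. Sci. Comput. 38 (2016), B164--B189; arXiv:1504.07234.
\bibitem{DH} M. Donatelli and M. Hanke, \emph{Fast nonstationary preconditioned iterative methods for ill-posed problems, with application to image deblurring}, Inverse Problems 29 (2013), 095008.
\bibitem{FG} J. Flemming and D. Gerth, \emph{Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization}, J. Inverse Ill-Posed Probl. 26 (2018), 85--94.
\bibitem{FGr} K. Frick and M. Grasmair, \emph{Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities}, Inverse Problems 28 (2012), 104005.
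\bibitem{GHS} M. Grasmair, M. Haltmeier, and O. Scherzer, \emph{Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization}, Comm. Pure Appl. Math. 64 (2011), 161--182.
\bibitem{Hanke} M. Hanke, \emph{A regularizing Levenberg--Marquardt scheme, with applications to inverse groundwater filtration problems}, Inverse Problems 13 (1997), 79--95.
\bibitem{Jin} Q. Jin, \emph{Convergence rates of a dual gradient method for constrained linear ill-posed problems}, Numer. Math. 151 (2022), 841--871.
\bibitem{JL} Q. Jin and X. Lu, \emph{A fast nonstationary iterative method with convex penalty for inverse problems in Hilbert spaces}, Inverse Problems 30 (2014), 045012.
\bibitem{LY} M.-J. Lai and W. Yin, \emph{Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm}, SIAM J. Imaging Sci. 6 (2013), 1059--1091.
\bibitem{SL} F. Sch\"opfer and D. A. Lorenz, \emph{Linear convergence of the randomized sparse Kaczmarz method}, Math. Program. 173 (2019), 509--536.
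\end{thebibliography}
\end{document}
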